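\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{A sharp threshold for the calibration of branching processes observed with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supercritical Galton--Watson process, with an aperiodic offspring distribution of finite third moment, is observed after multiplication by an unknown constant $C$ and addition of standard Gaussian noise. The initial population and the offspring distribution are unknown too. We consider priors under which $C$ still has a density once the growth rate $m$ and the size of the observed fluctuations are given. We find a threshold $c_*(m)$ such that, on survival, the limit posterior of $C$ is a Dirac mass if $C>c_*(m)$, and a singular continuous measure with explicit local dimension if $C<c_*(m)$. The threshold agrees with a continuous function at every transcendental $m$ and lies strictly below this function at every algebraic $m$. On both sides of it, we determine what late observations say about the initial population. For binary branching processes, with a density for $C$ given the offspring parameter, the same threshold separates polynomial from exponential concentration of the posterior.
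\end{abstract}

\section{Introduction}

The subject of this paper is the problem of counting the individuals of a branching process with an instrument which is noisy and has not been calibrated. Let $(X_n)_{n\ge0}$ be a supercritical Galton--Watson process with initial population $X_0\ge1$ and offspring distribution $p$, of mean $m$ and variance $\sigma^2$. One observes
$$
Y_n=CX_n+\varepsilon_n,\qquad n\ge1,
$$
where the $\varepsilon_n$ are independent standard Gaussian variables, independent of everything else. Thus $C>0$ is the signal of one individual, in units of the noise. The parameters $X_0$, $p$ and $C$ are unknown and receive a joint prior distribution.

The motivating example is the real-time polymerase chain reaction, where $Y_n$ is a fluorescence and one wants a number of molecules. Inference for the binary distribution $p=(1-U)\delta_1+U\delta_2$ was developed by Peccoud and Jacob (1996) and by Lalam and Jacob (2007). Lalam (2007) included measurement noise and computed posteriors numerically. Piau (2008) found the limit posterior when the $X_n$ themselves are observed: $U$ is recovered, while $X_0$ in general is not. Chigansky, Jagers and Klebaner (2018) showed, in a model with saturation, that late observations see $X_0$ through the limit $W$ of $X_n/m^n$. For aperiodic Galton--Watson processes of finite variance, $W$ generates the tail $\sigma$-field, see Lootgieter (1977). These asymptotic results presuppose that the data can be converted into numbers of molecules.

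A trajectory carries two kinds of information on the conversion factor $C$. The first is in the fluctuations. As in Heyde (1974), the differences $Y_{n+1}-mY_n$ determine the product $C\sigma^2$, and a similar principle is used by Rosenfeld et al.\ (2006) to calibrate fluorescence in cells. This identifies $C$ in the binary case, where $\sigma^2$ is a function of $m$. It no longer does so when, for example, molecules may be lost with an unknown probability.

The second kind of information is the lattice $C\ZZ$. Without noise, the mean, the variance and the lattice are, under a moment condition, all that can be estimated consistently, by a theorem of Lockhart (1982); see Braunsteins, Hautphenne and Kerlidis (2025) for recent extensions. With noise, each generation gives a bounded amount of information on the lattice, and one must know $C$ with $m$ times more precision to make use of the next generation. It is not clear that the information keeps up with the growth.

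We determine exactly when it does, and we describe the limit posteriors in both cases. The answer depends on whether $m$ is an algebraic number. The negative half cannot be reached by Lockhart's method, which exhibits two parameters with non-singular laws, because here any two values of $C$ give mutually singular laws on survival.

Several ideas come from elsewhere. Searching for an unknown lattice spacing with trigonometric sums is the method of Kendall (1974). Our posteriors are random Riesz products, see Peyri\`ere (1975) for the deterministic theory. We study them around the true parameter, in the spirit of Kahane and Peyri\`ere (1976) and of Lyons, Pemantle and Peres (1995). The arithmetic part resembles the dimension theory of Bernoulli convolutions, see Hochman (2014), Varj\'u (2019) and the preprint OpenAI (2026). From that theory we take the idea of adding the contributions of independent blocks at a given scale, see Breuillard and Varj\'u (2019) and Kittle and Kogler (2025), but we use none of its theorems.

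\section{Results}

An offspring distribution is called admissible if its mean is greater than $1$, its third moment is finite, and it is aperiodic, meaning that the differences of the points of its support generate $\ZZ$. All our priors are probability measures under which $p$ is almost surely admissible. The survival event is $\cS$ and $W=\lim X_n/m^n$.

We write $Y=(Y_k)_{k\ge1}$, $Y_{1:n}=(Y_k)_{1\le k\le n}$ and $Y_{n:\infty}=(Y_k)_{k\ge n}$. The posterior distribution of $C$ given $Y_{1:n}$ is $\mu_n$. By martingale convergence, $\mu_n$ almost surely converges weakly to the posterior distribution $\mu$ of $C$ given $Y$. Finally, $I(c,r)=[c-r,c+r]$ and $\gamma$ is the standard Gaussian density.

Let $\TT=\mathbb{R}/\ZZ$. If a random variable $\xi$ has density $\rho$ on $\TT^n$, its entropy relative to the uniform distribution is $\Ent(\xi)=\int\rho\log\rho\ge0$.

\begin{definition}[Entropies]
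Let $\theta$ be a positive $C^\infty$ probability density on $\TT$, let $(\eta_k)_{k\in\ZZ}$ be independent with density $\theta$, and let $m>1$. Set $D(\theta)=\Ent(\eta_0)$. If $m$ is transcendental, set $A(\theta,m)=0$. If $m$ is algebraic, write its minimal polynomial as $\nu_0+\nu_1t+\cdots+\nu_dt^d$ with coprime integer coefficients, and set
$$
A(\theta,m)=\lim_{n\to\infty}\frac1n\Ent\Big((\nu_0\eta_k+\nu_1\eta_{k+1}+\cdots+\nu_d\eta_{k+d})_{0\le k<n}\Big).
$$
\end{definition}

These entropies are superadditive in $n$, so the limit exists and is a supremum. The vector above is the image of $(\eta_k)_{0\le k<n+d}$ by a surjective homomorphism of tori. Hence $0\le A(\theta,m)\le D(\theta)$.

The density of $\varepsilon_1/c$ modulo $1$ is
$$
\theta_c(x)=c\sum_{j\in\ZZ}\gamma(c(x-j))=\sum_{l\in\ZZ}\ee^{-2\pi^2l^2/c^2}\,\ee^{2\pi\ii lx},
$$
and the quantity which governs the problem is
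$$
\Delta(m,c)=D(\theta_c)+A(\theta_c,m).
$$

\begin{proposition}[Threshold]\label{p.thr}
For every $m>1$, there is a unique $c_*(m)$ in $]0,\infty[$ such that $\Delta(m,c)<\log m$ for $c<c_*(m)$ and $\Delta(m,c)>\log m$ for $c>c_*(m)$. The equation $D(\theta_c)=\log m$ has a unique solution $c_0(m)$, which is continuous in $m$ and at most $m\sqrt{2\pi\ee}$. If $m$ is transcendental, then $c_*(m)=c_0(m)$. If $m$ is algebraic, then $c_*(m)<c_0(m)$.
\end{proposition}

We set $\cS_+=\cS\cap\{C>c_*(m)\}$ and $\cS_-=\cS\cap\{C<c_*(m)\}$.

\begin{definition}[Diffuse priors]
A prior is diffuse if the conditional distribution of $C$ given $(m,C\sigma^2)$ is almost surely absolutely continuous.
\end{definition}

For example, a prior is diffuse if $C$ is independent of $p$ and has a density, and $\sigma^2$ has a density given $m$. The last condition holds for every absolutely continuous prior on the supercritical distributions on $\{0,1,2\}$. The prior of $m$ may have atoms, and $m$ may even be known. For a diffuse prior, $\cS=\cS_+\cup\cS_-$ almost surely. Here is the main theorem.

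\begin{theorem}[Posterior distributions]\label{ta}
Assume that the prior is diffuse.

(1) Almost surely on $\cS_+$, $\mu=\delta_C$.

(2) Almost surely on $\cS_-$, the measure $\mu$ has no atom, it is singular with respect to Lebesgue measure, and
$$
\lim_{r\to0}\frac{\log\mu(I(C,r))}{\log r}=1-\frac{\Delta(m,C)}{\log m}\in\,]0,1[.
$$
\end{theorem}

So above the threshold, the trajectory calibrates the instrument. Below it, every function of the infinite trajectory differs from $C$ almost surely, and no estimator is consistent. In the polymerase chain reaction, the signal of one molecule is far below the noise, and part (2) is the relevant one for our idealized model.

In that application, the first generations cannot be used. The next result says exactly what the late ones retain about the initial population.

\begin{theorem}[Initial populations]\label{tb}
Assume that the prior is diffuse. Up to null sets, $\cS_+$ and $\cS_-$ belong to the tail $\sigma$-field of $Y$, and this $\sigma$-field is generated by $(m,\sigma^2,C,W)$ on $\cS_+$ and by $(m,C\sigma^2,CW)$ on $\cS_-$.

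Consequently, the posterior distribution of $X_0$ given $Y_{n:\infty}$ converges almost surely on $\cS$. On $\cS_+$, the limit is the conditional distribution of $X_0$ given $(m,\sigma^2,C,W)$. On $\cS_-$, it is the conditional distribution of $X_0$ given $(m,C\sigma^2,CW)$ and the event $\{C<c_*(m)\}$.
\end{theorem}

Below the threshold, late observations thus give the ratio $W/\sigma^2$ instead of $W$.

Priors on binary branching processes are never diffuse, since $C$ is then a function of $(m,C\sigma^2)$. The threshold is still present, as a jump in the speed of concentration.

\begin{theorem}[Binary branching processes]\label{tc}
Assume that $p=(1-U)\delta_1+U\delta_2$ with $0<U<1$, and that $C$ has a conditional density given $U$. Let $m=1+U$ and $0<\alpha<1/2$.

(1) Almost surely, $\mu_n(I(C,n^{-1/2+\alpha}))\to1$.

(2) On $\{C<c_*(m)\}$, $\mu_n(I(C,n^{-1/2-\alpha}))\to0$ in probability.

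(3) Almost surely on $\{C>c_*(m)\}$, $\mu_n(I(C,m^{-(1/2-\alpha)n}))\to1$.
\end{theorem}

We do not claim that the exponential rate in part (3) is optimal. The arithmetic of $m$ enters these theorems through the following statement, which involves no branching process and no Diophantine condition.

\begin{theorem}[Noisy geometric progressions]\label{td}
Let $(\eta_k)$ be independent with a positive $C^\infty$ density $\theta$ on $\TT$, let $m>1$, and set
$$
Z_n=\int_{-1}^1\prod_{k=0}^{n-1}\theta(\eta_k+m^kz)\,\dd z.
$$
Then $\EE(\log Z_n)/n$ converges to $\max\{A(\theta,m),\,D(\theta)-\log m\}$.
\end{theorem}

The origin of $\Delta$ can be explained informally. The values at distance about $m^{-j}$ from $C$ have prior mass about $m^{-j}$. The first $j$ observations do not separate them from $C$, and multiply their weight by $\ee^{jD}$. At this resolution, the next $j$ observations look like an exact geometric progression. They multiply the weight by a copy of $Z_j$, which is about $\ee^{jA}$ when $D<\log m$. After time $2j$, the fluctuations of the branching process make the weight nearly a martingale. The total weight is therefore finite when the series $\sum_jm^{-j}\ee^{j(D+A)}$ converges geometrically.

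Section~\ref{s.ta} contains the proofs of proposition~\ref{p.thr} and theorem~\ref{ta}. Theorems~\ref{tb} and~\ref{tc} are proved in sections~\ref{s.tb} and~\ref{s.tc}. Theorem~\ref{td} is proved in section~\ref{s.td}, which is independent of sections~\ref{s.ta} to~\ref{s.tc}.

\section{Posterior distributions}\label{s.ta}

\subsection{Preliminaries}

\begin{proof}[Proof of proposition~\ref{p.thr}]
Decreasing $c$ amounts to adding independent Gaussian variables to the $\eta_k$. By convexity of $\Ent$, both $D(\theta_c)$ and $A(\theta_c,m)$ are nondecreasing in $c$. The first is strictly increasing, by strict convexity and because $\theta_c$ is not constant. It is continuous and tends to $0$ with $c$. Since $\theta_c(\varepsilon_1/c)\ge c\gamma(\varepsilon_1)$, it is at least $\log(c/\sqrt{2\pi\ee})$. Together with $D\le\Delta\le2D$, this proves every assertion but the last.

If $m$ is algebraic, then $A(\theta_c,m)\ge\Ent(\sum_i\nu_i\eta_i)=D(\theta_{c/|\nu|})$, where $|\nu|^2=\sum_i\nu_i^2$. This is bounded away from $0$ near $c_0(m)$, so $c_*(m)<c_0(m)$.
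\end{proof}

Until section~\ref{s.pta}, the parameter $(X_0,p,C)=(x_0,p,c)$ is fixed, with $p$ admissible. The letter $K$ denotes finite constants, and $J$ denotes a nondegenerate compact interval of $]0,\infty[$. In almost sure statements, the constants may be random. Let $\mathcal F_k$ be generated by the $X_i$ and $\varepsilon_i$ with $i\le k$.

We recall from Athreya and Ney (1972, chapter I) that $\cS=\{W>0\}$ almost surely, and that $Wm^k$ is a sum of $X_k$ independent copies of a variable of mean $1$ and finite variance. Using the Borel--Cantelli lemma for the second bound, we get
\begin{equation}\label{e.W}
\EE\big((Y_k-cWm^k)^2\big)=O(m^k),\qquad Y_k-cWm^k=O(km^{k/2})\quad\text{almost surely}.
\end{equation}

We compare $Y$ with Markov chains whose likelihoods are explicit.

\begin{definition}[Comparison chains]
For $m>1$ and $s>0$, let $q(y,\cdot)$ be the Gaussian density with mean $my$ and variance $s(1+|y|)$. For $b>0$, let
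$$
q_b(y,y')=\frac{q(y,y')\,\theta_b(y'/b)}{N_b(y)},\qquad N_b(y)=\int q(y,y')\,\theta_b(y'/b)\,\dd y'.
$$
We denote by $Q_{m,s}$ and $Q_{m,s,b}$ the laws of the chains $(Y_n)_{n\ge1}$ with transition densities $q$ and $q_b$, started from $Y_0=0$.
\end{definition}

Write $\zeta=(y'-my)/\sqrt{1+|y|}$. The function $y'\mapsto\theta_b(y'/b)-1$ has a bounded primitive, and $N_b\ge\min\theta_b$. An integration by parts gives
\begin{equation}\label{e.N}
N_b(y)=1+O\big((1+|y|)^{-1/2}\big),\qquad\int\zeta^2q_b(y,y')\,\dd y'=s+O\big((1+|y|)^{-1/2}\big),
\end{equation}
uniformly for $s$ and $b$ in compact subsets of $]0,\infty[$.

\begin{lemma}\label{l.ac}
The law of $Y$ restricted to $\cS$ is absolutely continuous with respect to $Q_{m,c\sigma^2,c}$.
\end{lemma}

\begin{proof}[Proof of lemma~\ref{l.ac}]
Let $s=c\sigma^2$. For $x\ge1$, let $g_x$ be the Gaussian density with mean $cmx$ and variance $c^2\sigma^2x$. The local limit theorem for aperiodic distributions with a third moment, see Petrov (1975, chapter VII), states that $\sup_j|p^{*x}(j)-cg_x(cj)|\le K/x$. Use this for $|j-mx|\le x^{2/3}$, and Chebyshev's inequality and the Gaussian tail elsewhere. This gives $\sum_j|p^{*x}(j)-cg_x(cj)|\le Kx^{-1/3}$.

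Given $\mathcal F_k$, on $\{X_k=x\}$, the density of $Y_{k+1}$ is $\sum_jp^{*x}(j)\gamma(y'-cj)$. We modify it three times and bound each error in $L^1$. Replacing $p^{*x}(j)$ by $cg_x(cj)$ costs $Kx^{-1/3}$. Replacing then $g_x(cj)$ by $g_x(y')$ costs at most
$$
c\int\gamma(t)\sum_j|g_x(cj+t)-g_x(cj)|\,\dd t\le\int\gamma(t)(c+|t|)\,\dd t\int|g_x'|\le Kx^{-1/2},
$$
and yields $g_x(y')\theta_c(y'/c)$. Finally, the means and the variances of $g_x$ and $q(Y_k,\cdot)$ differ by at most $K(1+|\varepsilon_k|)$, so replacing $g_x$ by $q(Y_k,\cdot)$ costs $K(1+|\varepsilon_k|)x^{-1/2}$. Normalizing at most doubles the total error. Hence the conditional law of $Y_{k+1}$ is within total variation distance
$$
e_k=K(1+|\varepsilon_k|)X_k^{-1/3}
$$
of $q_c(Y_k,\cdot)$. Almost surely on $\cS$, $\sum_ke_k$ is finite.

Fix $k_0$. Construct a sequence $Y'$ which equals $Y$ up to time $k_0$ and then moves according to $q_c$, each step being maximally coupled with the step of $Y$. If the sequences agree up to time $k$, they separate at time $k+1$ with conditional probability at most $e_k$. Summing over the first time of separation, we get, for every $\alpha>0$,
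$$
\PP\Big(Y'\ne Y,\ \sum_{k\ge k_0}e_k\le\alpha\Big)\le\EE\sum_{k\ge k_0}e_k\mathbf 1\{e_{k_0}+\cdots+e_k\le\alpha\}\le\alpha.
$$
Since $Y_{1:k_0}$ has a density and $q_c>0$, the law of $Y'$ is absolutely continuous with respect to $Q_{m,s,c}$. So every $Q_{m,s,c}$-null set $E$ satisfies
$$
\PP(Y\in E,\ \cS)\le\alpha+\PP\Big(\cS,\ \sum_{k\ge k_0}e_k>\alpha\Big).
$$
Let $k_0\to\infty$, then $\alpha\to0$.
\end{proof}

With the convention $Y_0=0$, set
$$
\zeta_k=\frac{Y_k-mY_{k-1}}{\sqrt{1+|Y_{k-1}|}},\qquad V_n=\frac1n\sum_{k=1}^n\zeta_k^2.
$$

\begin{lemma}\label{l.stat}
Almost surely, $\cS=\{Y_n/n\to\infty\}$. Almost surely on $\cS$, for every $\alpha>0$,
$$
Y_n/Y_{n-1}=m+O(nm^{-n/2}),\qquad Y_n/m^n\to cW,\qquad V_n=c\sigma^2+O(n^{-1/2+\alpha}).
$$
\end{lemma}

\begin{proof}[Proof of lemma~\ref{l.stat}]
Outside $\cS$, $Y_n=\varepsilon_n$ for large $n$. With \eqref{e.W}, this gives all but the last assertion. Under $Q_{m,c\sigma^2,c}$, the conditional density of $\zeta_k$ is at most a constant times a fixed Gaussian density. The martingale differences $\zeta_k^2-\EE(\zeta_k^2\mid Y_{1:k-1})$ therefore have bounded variances, and their partial sums are almost surely $O(n^{1/2+\alpha})$. By lemma~\ref{l.ac}, the same sums obey this bound on $\cS$ under the true law. There, the subtracted terms are $c\sigma^2+O(m^{-k/2})$, by \eqref{e.W} and \eqref{e.N}.
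\end{proof}

\subsection{Riesz products}

The part of the likelihood which sees the lattice is
$$
L_n(b)=\prod_{k=1}^n\theta_b(Y_k/b).
$$
Let $M_n$ be the measure $L_n(b)\,\dd b$ on $]0,\infty[$. It depends on the data only. The function $(b,x)\mapsto\log\theta_b(x)$ is bounded and Lipschitz on $J\times\TT$. In particular, adding or changing finitely many observations multiplies $L_n$ by a factor which is bounded above and below on $J$.

For $j\ge1$, introduce
$$
\delta=\delta(b)=c/b-1,\qquad B_j=\{b\,;\,|\delta(b)|\le m^{-j}\}.
$$
The set $B_j$ is a compact interval whose endpoints are at distance of order $m^{-j}$ from $c$. We abbreviate
$$
D=D(\theta_c),\qquad F=\max\{A(\theta_c,m),\,D-\log m\}\ge0,\qquad\beta=D+F-\log m.
$$
If $c>c_*(m)$, then $\beta\ge\Delta(m,c)-\log m>0$. If $c<c_*(m)$, then $D<\log m$, hence
\begin{equation}\label{e.beta}
\beta=\Delta(m,c)-\log m<0.
\end{equation}

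The next lemma controls the mass of $B_j$ up to time $2j$.

\begin{lemma}\label{l.early}
Almost surely on $\cS$, when $j\to\infty$,
$$
M_{2j}(B_j)=\ee^{\beta j+o(j)},\qquad\max_{n\le2j}M_n(B_j)\le\ee^{\beta j+o(j)}.
$$
\end{lemma}

\begin{proof}[Proof of lemma~\ref{l.early}]
The variables $\eta_k=\varepsilon_k/c$ modulo $1$ are independent with density $\theta_c$. Let
$$
Z_{j,n}=\int_{|z|\le m^{-j}}\prod_{k=1}^n\theta_c(\eta_k+m^kz)\,\dd z.
$$
We claim that almost surely, uniformly in $n\le3j$,
\begin{equation}\label{e.Z}
\log Z_{j,n}=\min(n,j)\,D+(n-j)^+F-j\log m+o(j).
\end{equation}
Replacing the factors with $k<j$ by $\theta_c(\eta_k)$ changes $\log Z_{j,n}$ by $O(1)$, and the strong law of large numbers applies to these factors. This settles the case $n<j$. If $n\ge j$, what remains is $m^{-j}$ times a copy of $Z_{n-j+1}$. By theorem~\ref{td}, the logarithm of this copy has mean $(n-j)F+o(j)$. It changes by at most a constant when one $\eta_k$ is changed. By the bounded differences inequality of McDiarmid (1989), it deviates from its mean by more than $j^{2/3}$ with probability at most $2\exp(-j^{1/3}/K)$. This is summable over $j$ and $n\le3j$, and \eqref{e.Z} follows.

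Since $X_k$ is an integer, $Y_k/b=\eta_k+\delta Y_k/c$ modulo $1$. For $b$ in $B_j$, \eqref{e.W} gives
$$
\big|\log\theta_b(Y_k/b)-\log\theta_c(\eta_k+m^k\delta W)\big|\le K\min(1,km^{k/2-j}).
$$
The sum of these bounds over $k\le2j$ is $O(\log j)$. Change variables to $z=\delta W$, and choose an integer $i$ with $m^{-i}\le W\le m^i$. Uniformly in $n\le2j$,
$$
\ee^{-o(j)}Z_{j+i,n}\le M_n(B_j)\le\ee^{o(j)}Z_{j-i,n}.
$$
Both assertions now follow from \eqref{e.Z}, whose main term is nondecreasing in $n$ and equals $\beta j$ at $n=2j$.
\end{proof}

After time $2j$ we use the fluctuations of the branching process.

\begin{lemma}\label{l.late}
(1) Almost surely on $\cS$, when $j\to\infty$,
$$
\sup_nM_n(B_j\setminus B_{j+1})\le\ee^{\beta j+o(j)}.
$$
(2) For every $J$ and $\tau>0$, there is a finite set $\mathcal R$ of rational multiples of $c$ such that, almost surely on $\cS$, $M_n(B)=O(\ee^{\tau n})$ for every compact set $B\subset J\setminus\mathcal R$.
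\end{lemma}

\begin{proof}[Proof of lemma~\ref{l.late}]
Let $\varphi(t)=\sum_jp(j)\ee^{2\pi\ii jt}$, and let $\|t\|$ be the distance from $t$ to $\ZZ$. By aperiodicity, $|\varphi(t)|\le\exp(-\kappa\|t\|^2)$ for some $\kappa>0$. The Fourier series of $\theta_b$ gives
$$
\EE\big(\theta_b(Y_{k+1}/b)\mid\mathcal F_k\big)=\sum_{l\in\ZZ}\ee^{-4\pi^2l^2/b^2}\,\varphi(l\delta)^{X_k}.
$$
Fix $w>0$ and let $E_n=\{X_k\ge wm^k\text{ for every }k<n\}$. As $w$ decreases to $0$, the events $\bigcap_nE_n$ increase to $\cS$ almost surely, so it suffices to argue on one of them. With a constant $K_J$ depending on $J$ only, set
$$
\psi_k(\delta)=K_J\sum_{l\ge1}l^{-3}\exp(-\kappa wm^k\|l\delta\|^2).
$$
Then, for $b$ in $J$,
\begin{equation}\label{e.super}
\EE\big(L_{n+1}(b)\mathbf 1_{E_{n+1}}\mid\mathcal F_n\big)\le L_n(b)\mathbf 1_{E_n}\,\ee^{\psi_n(\delta)}.
\end{equation}

We first prove (2). Choose $l_0$ such that $K_J\sum_{l>l_0}l^{-3}<\tau/4$. Let $\mathcal R$ be the set of $b$ in $J$ such that $lc/b$ is an integer for some $1\le l\le l_0$. On a compact set $B\subset J\setminus\mathcal R$, one has $\psi_k\le\tau/2$ for large $k$. By \eqref{e.super}, $\EE(M_n(B)\mathbf 1_{E_n})\le K\ee^{\tau n/2}$. Markov's inequality and the Borel--Cantelli lemma give the bound for $B$, and countably many sets $B$ suffice.

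For (1), take $J=B_1$. By \eqref{e.super},
$$
G_n=\mathbf 1_{E_n}\int_{B_j\setminus B_{j+1}}L_n(b)\exp\Big(\sum_{k\ge n}\psi_k(\delta)\Big)\dd b,\qquad n\ge2j,
$$
is a nonnegative supermartingale which dominates $\mathbf 1_{E_n}M_n(B_j\setminus B_{j+1})$. We bound its initial value, which will also show that it is integrable for large $j$.

On $B_j\setminus B_{j+1}$, every $l\le m^j/2$ satisfies $\|l\delta\|\ge m^{-j-1}$. These values of $l$ contribute at most a constant to $\sum_{k\ge2j}\psi_k$. For the others, use the bound $\sum_{k\ge0}\exp(-\kappa wm^kt^2)\le K\log(1/t)$, valid for $0<t\le1/2$. We obtain
$$
\sum_{k\ge2j}\psi_k(\delta)\le K+\chi(\delta),\qquad\chi(\delta)=\sum_{l>m^j/2}\lambda_l\log\frac1{\|l\delta\|},\qquad\lambda_l=Kl^{-3}.
$$
Let $\Lambda=\sum_{l>m^j/2}\lambda_l$, so that $\Lambda\le Km^{-2j}$. By convexity of the exponential,
$$
\int_{-1}^1\ee^{\chi(\delta)/(2\Lambda)}\,\dd\delta\le\sum_{l>m^j/2}\frac{\lambda_l}{\Lambda}\int_{-1}^1\|l\delta\|^{-1/2}\,\dd\delta\le6.
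$$
When $2\Lambda\le1$, the integral of $\ee^\chi$ over $\{\chi>1\}$ is therefore at most $6\exp(1-1/(2\Lambda))$. Also, $L_{2j}\le K^j$ on $B_1$. Splitting the integral according to whether $\chi\le1$ or not, we get, for large $j$,
$$
G_{2j}\le KM_{2j}(B_j)+K^j\exp(-m^{2j}/K).
$$
By the maximal inequality applied conditionally on $\mathcal F_{2j}$, the event $\{\sup_{n\ge2j}G_n>j^2G_{2j}\}$ has probability at most $j^{-2}$. So it occurs for finitely many $j$ only. Lemma~\ref{l.early} bounds $M_{2j}(B_j)$ and takes care of the times $n\le2j$. This proves (1).
\end{proof}

\subsection{An estimator above the threshold}

\begin{lemma}\label{l.Phi}
There is a Borel function $\Phi$ of the sequence $Y$, unaffected by changes of finitely many terms, with the following property. For every parameter $(x_0,p,c)$ with $p$ admissible and $c>c_*(m)$, $\Phi(Y)=c$ almost surely on $\cS$.
\end{lemma}

\begin{proof}[Proof of lemma~\ref{l.Phi}]
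For an integer $h\ge2$, let $J=[1/h,h]$ and
$$
\hat c_h=\inf\Big\{b\in J\,;\ \limsup_{n\to\infty}\frac{M_n([1/h,b])}{M_n(J)}>0\Big\}.
$$
Assume that $h$ is so large that $c$ is interior to $J$. By lemma~\ref{l.early},
\begin{equation}\label{e.grow}
M_n(J)\ge M_n(B_{\lfloor n/2\rfloor})=\ee^{\beta n/2+o(n)}
\end{equation}
for large $n$, and $\beta>0$. Apply part (2) of lemma~\ref{l.late} with $\tau=\beta/4$. Then $M_n(B)/M_n(J)\to0$ for every compact $B\subset J\setminus\mathcal R$. By the definition of $\hat c_h$, this fails for every neighbourhood $B$ of $\hat c_h$ in $J$. Hence $\hat c_h$ is a rational multiple of $c$.

To find which multiple, note that for every fixed $b>0$,
$$
\EE\big(\ee^{2\pi\ii Y_{k+1}/b}\mid\mathcal F_k\big)=\ee^{-2\pi^2/b^2}\varphi(c/b)^{X_k}.
$$
By the strong law for bounded martingale differences, almost surely on $\cS$,
\begin{equation}\label{e.quant}
\frac1n\sum_{k=1}^n\ee^{2\pi\ii Y_k/b}\longrightarrow\ee^{-2\pi^2/b^2}\,\mathbf 1\{c/b\in\ZZ\}.
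\end{equation}
This holds simultaneously for all positive rational multiples $b$ of $c$. Let $\Phi_h$ be the supremum of the positive rational multiples $b$ of $\hat c_h$ for which the left side of \eqref{e.quant} does not tend to $0$. Then $\Phi_h=c$ for large $h$, and we take $\Phi=\limsup_h\Phi_h$. Neither $\hat c_h$ nor $\Phi_h$ is affected by changes of finitely many observations.
\end{proof}

\subsection{Proof of theorem~\ref{ta}}\label{s.pta}

The parameter is now random, with a diffuse prior. Let $s=C\sigma^2$. By lemma~\ref{l.stat}, the event $\cS$ is determined by $Y$, and so is $(m,s)$ on $\cS$. Conditioning on $(m,s)$ therefore leaves $\mu$ unchanged on $\cS$. So we may assume that $(m,s)$ is deterministic and that $C$ has a density.

\medskip\noindent\emph{Reduction to the comparison chains.}
Fix $J$. Under a new probability $\tilde\PP$, let $C$ be uniform on $J$ and let $Y$ have conditional law $Q_{m,s,C}$. For $B\subset J$, set
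$$
\tilde M_n(B)=\frac1{|J|}\int_B\tilde L_n(b)\,\dd b,\qquad\tilde L_n(b)=L_n(b)\prod_{k=0}^{n-1}N_b(Y_k)^{-1}.
$$
Under $\tilde\PP$, the density of $Y_{1:n}$ with respect to $Q_{m,s}$ is $\tilde M_n(J)$. The posterior of $C$ is $\tilde\mu_n=\tilde M_n/\tilde M_n(J)$, and it converges weakly to the posterior $\tilde\mu$ given $Y$.

By lemma~\ref{l.ac}, the true law of $(C,Y)$, restricted to $\cS\cap\{C\in J\}$, has a density $f$ with respect to $\tilde\PP$. This has two consequences. First, every $\tilde\PP$-almost sure statement holds almost surely on $\cS\cap\{C\in J\}$. Second, on this event, the restriction of $\mu$ to $J$ is proportional to $f(\cdot,Y)\,\tilde\mu$. By the differentiation theorem for measures, $\mu(I(C,r))/\tilde\mu(I(C,r))$ has a positive and finite limit when $r\to0$. Hence it is enough to compute the local dimension of $\tilde\mu$ at $C$.

In the next two steps we work on $\cS_-\cap\{C\in J\}$, where $\beta<0$ by \eqref{e.beta}. Almost surely $C$ is interior to $J$, so $B_j\subset J$ for large $j$. By \eqref{e.W} and \eqref{e.N}, the ratio $\tilde L_n/L_n$ is bounded above and below, uniformly in $n$ and on $J$.

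\medskip\noindent\emph{Upper bound.}
Summing part (1) of lemma~\ref{l.late} over the annuli contained in $B_j$ gives
\begin{equation}\label{e.ball}
\sup_nM_n(B_j)\le\ee^{\beta j+o(j)}.
\end{equation}
Under $\tilde\PP$, $1/\tilde M_n(J)$ is a nonnegative martingale, hence $\inf_n\tilde M_n(J)>0$. Since $B_{j+1}$ lies in the interior of $B_j$, weak convergence gives
\begin{equation}\label{e.up}
\tilde\mu(B_{j+1})\le\liminf_{n\to\infty}\frac{\tilde M_n(B_j)}{\tilde M_n(J)}\le\ee^{\beta j+o(j)}.
\end{equation}
The left side is positive, because $C$ almost surely belongs to the support of $\tilde\mu$. Taking one large value of $j$ in \eqref{e.ball} and \eqref{e.up}, we also obtain
\begin{equation}\label{e.bdd}
\sup_n\tilde M_n(J)<\infty,\qquad\sup_nM_n(J)<\infty.
\end{equation}

\medskip\noindent\emph{Lower bound.}
Split $J$ into $\lceil m^j/j^2\rceil$ intervals of equal length, and let $I_j$ be the one which contains $C$. Under $\tilde\PP$, the probability that $B_j\not\subset I_j$ is $O(j^{-2})$. Given $Y$, the interval $I_j$ equals a prescribed interval $I$ with probability $\tilde\mu(I)$. Hence $\tilde\mu_{2j}(I_j)/\tilde\mu(I_j)$ has expectation at most $1$. By the Borel--Cantelli lemma, lemma~\ref{l.early} and \eqref{e.bdd}, for large $j$,
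$$
\tilde\mu(I_j)\ge j^{-2}\,\tilde\mu_{2j}(I_j)\ge j^{-2}\,\frac{\tilde M_{2j}(B_j)}{\tilde M_{2j}(J)}\ge\ee^{\beta j-o(j)}.
$$
The length of $I_j$ is $m^{-j+o(j)}$. With \eqref{e.up}, this shows that the local dimension of $\tilde\mu$ at $C$ is $-\beta/\log m=1-\Delta(m,C)/\log m$. Letting $J$ increase to $]0,\infty[$ proves the formula of part (2).

\medskip\noindent\emph{Conclusion.}
By \eqref{e.grow} and \eqref{e.bdd}, almost surely,
\begin{equation}\label{e.phase}
\cS_-=\cS\cap\Big\{\sup_nM_n([1/h,h])<\infty\text{ for every }h\ge2\Big\}.
\end{equation}
So $\cS_-$ and $\cS_+$ are determined by $Y$. On $\cS_+$, lemma~\ref{l.Phi} gives $C=\Phi(Y)$, which proves part (1). Given $Y$, the variable $C$ has law $\mu$. Hence, almost surely on $\cS_-$, the local dimension of $\mu$ belongs to $]0,1[$ at $\mu$-almost every point. Such a measure has no atom and no absolutely continuous part. \qed

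\subsection{Remarks}

The limit \eqref{e.quant} does not use the condition $c>c_*(m)$. It shows that two different values of $c$ give mutually singular laws on $\cS$. It also shows that $\mu=\delta_C$ on $\cS$ for every prior under which $C$ takes countably many values. The inconsistency in theorem~\ref{ta} comes from the number of competing values at small scales, and not from any one of them.

Lemma~\ref{l.Phi} involves no prior. One function of the trajectory recovers $c$ for every admissible parameter above the threshold.

\section{Initial populations}\label{s.tb}

We prove theorem~\ref{tb}. By lemma~\ref{l.stat}, lemma~\ref{l.Phi} and \eqref{e.phase}, the events $\cS_\pm$ are tail events up to null sets, and on each of them the listed variables are measurable with respect to the tail $\sigma$-field. It remains to show that they generate it. The assertion on $X_0$ then follows by reverse martingale convergence.

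Let $s=C\sigma^2$. We treat the two cases together, by means of a probability $\PP'$ and a Markov chain $Q$.

In the first case, $\PP'$ is the true law conditioned on $\cS_+$ and on $(m,s,C)$, and $Q=Q_{m,s,C}$. By lemma~\ref{l.ac}, the law of $Y$ under $\PP'$ is absolutely continuous with respect to $Q$.

In the second case, $\PP'$ is the true law conditioned on $\cS_-$ and on $(m,s)$, and $Q=Q_{m,s}$. The same absolute continuity holds. Indeed, on $\{C\in J\}$, the law of $Y$ is absolutely continuous with respect to its law under $\tilde\PP$. By \eqref{e.bdd}, it is carried by the set where the densities $\tilde M_n(J)$ of the latter with respect to $Q$ stay bounded. By the Lebesgue decomposition along a filtration, the singular part gives no mass to this set.

Let $E$ be a tail event, and let $h_n(y)$ be its probability for the chain $Q$ started from $y$ at time $n$. Then $h_n(Y_n)\to\mathbf 1_E(Y)$ almost surely under $Q$, hence under $\PP'$.

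In both cases, the transition density of $Q$ is at least a positive constant times $q$. Fix $R>0$, and suppose that
\begin{equation}\label{e.close}
y\ge1,\qquad y'\ge1,\qquad|y-y'|\le R\sqrt{\min(y,y')}.
\end{equation}
The Gaussian densities $q(y,\cdot)$ and $q(y',\cdot)$ then have comparable variances, and their means are a bounded number of standard deviations apart. So the transitions from $y$ and $y'$ have a common part of mass at least some $\kappa_R>0$. Since $h_n$ is the average of $h_{n+1}$ over one transition,
$$
|h_n(y)-h_n(y')|\le1-\kappa_R.
$$

Let $Y$ and $Y'$ have law $\PP'$, have the same limit $CW=\lim Y_n/m^n$, and be independent given this limit. The sequence $(Y_n-CWm^n)/m^{n/2}$ is tight for every parameter, by \eqref{e.W}, hence also under $\PP'$. As $CW>0$, the probability that $(Y_n,Y'_n)$ violates \eqref{e.close} has an upper limit $\alpha_R$ which tends to $0$ when $R\to\infty$. On the event $\{\mathbf 1_E(Y)\ne\mathbf 1_E(Y')\}$, the difference $|h_n(Y_n)-h_n(Y'_n)|$ tends to $1$, so \eqref{e.close} is violated for all large $n$. This event thus has probability at most $\alpha_R$ for every $R$, and it is null. Hence $\PP'(E\mid CW)$ is $0$ or $1$ almost surely, which is what was needed. \qed

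\section{Binary branching processes}\label{s.tc}

We prove theorem~\ref{tc}. Here $p$ is admissible, survival is certain, and $\sigma^2=(m-1)(2-m)$.

\subsection{Concentration}

By lemma~\ref{l.stat}, $C$ is almost surely a function of $Y$. This allows us to pass from estimators to posteriors.

\begin{lemma}\label{l.levy}
Let $T_n$ be a function of $Y_{1:n}$ and let $r_n>0$ be deterministic. Almost surely on the event that $|T_n-C|\le r_n$ for all large $n$, one has $\mu_n(I(C,2r_n))\to1$.
\end{lemma}

\begin{proof}[Proof of lemma~\ref{l.levy}]
The event $E=\{|T_n-C|\le r_n\text{ for every }n\ge n_0\}$ is determined by $Y$. For $n\ge n_0$, $\mu_n(I(T_n,r_n))\ge\PP(E\mid Y_{1:n})$, which tends to $1$ almost surely on $E$. On $E$, $I(T_n,r_n)\subset I(C,2r_n)$.
\end{proof}

Let $\bar c_n$ be obtained from $V_{\lfloor n/2\rfloor}/((m-1)(2-m))$ by replacing $m$ everywhere by $Y_n/Y_{n-1}$. By lemma~\ref{l.stat}, this changes each $\zeta_k$ with $k\le n/2$ by $O(nm^{-n/4})$. Hence $\bar c_n=C+O(n^{-1/2+\alpha})$ almost surely, for every $\alpha>0$. Part (1) follows from lemma~\ref{l.levy}.

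For part (3), let $h\ge1$ be an integer. Let $T_n^h$ be the median of the restriction of $M_n$ to the interval $[\bar c_n\ee^{-1/h},\bar c_n\ee^{1/h}]$, with an arbitrary value if $\bar c_n\le0$. Work on $\{C>c_*(m)\}$, where $\beta>0$. Choose $i$ such that the supremum in part (1) of lemma~\ref{l.late} is finite for every $j\ge i$. If $h$ is large, then for large $n$ our interval is contained in $B_i$ and contains $B_{\lfloor n/2\rfloor}$. With $j_n=\lfloor(1/2-\alpha)n\rfloor$,
$$
M_n(B_i\setminus B_{j_n})\le\ee^{(1/2-\alpha)\beta n+o(n)}.
$$
By \eqref{e.grow}, this is negligible compared with $M_n(B_{\lfloor n/2\rfloor})$. So $T_n^h$ belongs to $B_{j_n}$ for large $n$, for every $\alpha$. Applying lemma~\ref{l.levy} to the countably many sequences $T^h_n$ and $r_n=\ee^{-\tau n}$, with $\tau$ rational, proves part (3).

\subsection{The lower bound}

We prove part (2), with $3\alpha$ in place of $\alpha$. The only property of $\mu_n$ which we use is that it is a probability measure depending on $Y_{1:n}$ alone. We may therefore condition on $U$, so that $m$ is deterministic and $C$ has a density.

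Fix $J$. Under $\tilde\PP$, let now $C$ be uniform on $J$ and let $Y$ have conditional law $Q_{m,C\sigma^2,C}$. By lemma~\ref{l.ac}, the true law of $(C,Y)$ on $\{C\in J\}$ is absolutely continuous with respect to $\tilde\PP$. So events whose $\tilde\PP$-probabilities tend to $0$ have true probabilities tending to $0$ on $\{C\in J\}$.

Let $\ell_n(b)$ be the Lebesgue density of $Y_{1:n}$ under $Q_{m,b\sigma^2}$. Define $\tilde L_n(b)$ as in section~\ref{s.pta}, with $s=b\sigma^2$ in $N_b$. Under $\tilde\PP$, the posterior $\tilde\mu_n$ has a density proportional to $\ell_n\tilde L_n$ on $J$. As before, $\tilde L_n/L_n$ is almost surely bounded above and below on $J$ under the true law. Set
$$
j=\Big\lceil\Big(\frac12+\alpha\Big)\frac{\log n}{\log m}\Big\rceil,\qquad
i=\Big\lceil\Big(\frac12+2\alpha\Big)\frac{\log n}{\log m}\Big\rceil,\qquad
R_n=\frac{\int_J\ell_n(b)\tilde L_{2j}(b)\,\dd b}{\int_J\ell_n(b)\tilde L_n(b)\,\dd b}.
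$$
For $2j\le n$, the function $\ell_n(b)\tilde L_{2j}(b)$ is a probability density in $Y_{1:n}$. It corresponds to $2j$ steps of $q_b$ followed by steps of $q$. Hence $R_n$ has expectation $1$ under $\tilde\PP$, and $\tilde\PP(R_n>\log n)\to0$.

Work on $\{C\in J,\ C<c_*(m)\}$. The derivative of $\log\ell_n$ at $b$ is $n(V_n/\sigma^2-b)/(2b^2)$. By lemma~\ref{l.stat}, it is $O(n^{(1+\alpha)/2})$ on $B_j$, whose length is $O(n^{-1/2-\alpha})$. So the oscillation of $\log\ell_n$ on $B_j$ tends to $0$. Since $B_i\subset B_j$, lemma~\ref{l.early} and \eqref{e.ball}, which holds for every parameter below the threshold, give
$$
\tilde\mu_n(B_i)\le KR_n\,\frac{M_n(B_i)}{M_{2j}(B_j)}\le R_n\,n^{\alpha\beta/\log m+o(1)}.
$$
Here $\beta<0$. Let $r_n=n^{-1/2-3\alpha}$ and $\Omega_n=\{\tilde\mu_n(I(C,2r_n))\le1/\log n\}$. As $I(C,2r_n)\subset B_i$ for large $n$, we have shown that
$$
\PP\big(C\in J,\ C<c_*(m),\ \Omega_n\text{ fails}\big)\to0.
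$$

On $\Omega_n$, every $b$ in $I(C,r_n)$ satisfies $\tilde\mu_n(I(b,r_n))\le1/\log n$. Integrating first over $C$ given $Y_{1:n}$, we get
$$
\tilde\EE\big(\mu_n(I(C,r_n))\mathbf 1_{\Omega_n}\big)\le\tilde\EE\int\tilde\mu_n(I(b,r_n))\,\mathbf 1\Big\{\tilde\mu_n(I(b,r_n))\le\frac1{\log n}\Big\}\,\mu_n(\dd b)\le\frac1{\log n}.
$$
So $\mu_n(I(C,r_n))\mathbf 1_{\Omega_n}$ tends to $0$ in probability under $\tilde\PP$, hence under the true law on $\{C\in J\}$. Letting $J$ increase to $]0,\infty[$ completes the proof of theorem~\ref{tc}. \qed

\section{Noisy geometric progressions}\label{s.td}

\subsection{Preliminaries}

In this section, $D=D(\theta)$, $A=A(\theta,m)$ and $\NN=\{0,1,2,\dots\}$. For $r>0$, let $x$ be a centered Gaussian variable of variance $r^2$, independent of $(\eta_k)_{k\in\ZZ}$, and let
$$
y_k=\eta_k+m^kx\in\TT.
$$
For $S\subset\ZZ$, write $y_S=(y_k)_{k\in S}$ and $v=(m^k)_{k\in S}$. The proportion of the variance of $x$ which is explained by $y_S$ is
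$$
a_S(r)=r^{-2}\,\EE\big(\EE(x\mid y_S)^2\big)\in[0,1].
$$
It is nondecreasing in $S$ and continuous along increasing sequences of sets. Replacing $x$ by $mx$ shows that
\begin{equation}\label{e.scale}
a_{S+1}(r)=a_S(mr).
\end{equation}

Let $S$ be finite. Let $\rho_r$ be the density of $y_S$, with $\rho_0=\theta^{\otimes S}$, and let $\partial$ be the derivative in the direction $v$. The density $\rho_r$ is the average of $\rho_0(\cdot-xv)$ over $x$. Gaussian integration by parts and the heat equation give
$$
\EE(x\mid y_S)=-r^2\,\frac{\partial\rho_r}{\rho_r}(y_S),\qquad\frac{\dd\rho_r}{\dd r}=r\,\partial^2\rho_r.
$$
In terms of the Fisher information $\mathcal I_S(r)=\int(\partial\rho_r)^2/\rho_r$, it follows that
\begin{equation}\label{e.bruijn}
a_S(r)=r^2\,\mathcal I_S(r),\qquad\frac{\dd}{\dd r}\Ent(y_S)=-\frac{a_S(r)}r.
\end{equation}
The second formula is de Bruijn's identity, see Stam (1959). Fisher information is convex and invariant by translation, so $\mathcal I_S$ is nonincreasing. Hence $a_S(r)/r^2$ is nonincreasing in $r$, and this extends to infinite sets $S$.

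For $S=\{0,\dots,n-1\}$, we write $a_n(r)=a_S(r)$ and $H_n(r)=\Ent(y_S)$.

\begin{lemma}\label{l.ent}
When $n\to\infty$, $\EE(\log Z_n)=H_n(1)+O(1)$, and
\begin{equation}\label{e.two}
H_n(1)=nD-\int_0^1a_n(r)\,\frac{\dd r}r=nA+o(n)+\int_1^\infty a_n(r)\,\frac{\dd r}r.
\end{equation}
Furthermore, $H_n(1)\ge n\max\{A,D-\log m\}-o(n)$.
\end{lemma}

\begin{proof}[Proof of lemma~\ref{l.ent}]
Take $r=1$ and $S=\{0,\dots,n-1\}$. The conditional distribution of $x$ given $y_S$ assigns to the interval $I(x,1)$ the mass
$$
\Pi=\frac1{\rho_1(y_S)}\int_{-1}^1\gamma(x-z)\prod_{k=0}^{n-1}\theta(\eta_k+m^kz)\,\dd z.
$$
This interval contains $[\lfloor x\rfloor,\lfloor x\rfloor+1[$. So $\EE(-\log\Pi)$ lies between $0$ and the Shannon entropy of $\lfloor x\rfloor$, which is finite. Since $\gamma(|x|+1)\le\gamma(x-z)\le1$ and $H_n(1)=\EE\log\rho_1(y_S)$, the first assertion follows.

Clearly $H_n(0)=nD$. The Fourier coefficient of $\rho_r$ at $l\in\ZZ^n$ is
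$$
\prod_k\hat\theta(l_k)\,\exp\Big(-2\pi^2r^2\Big(\sum_kl_km^k\Big)^2\Big).
$$
When $r\to\infty$, $\rho_r$ thus converges uniformly to the density $\rho_\infty$ obtained from $\rho_0$ by keeping the frequencies with $\sum_kl_km^k=0$. If $m$ is transcendental, $\rho_\infty=1$. If $m$ is algebraic, then by Gauss's lemma these frequencies are the coefficients of the multiples in $\ZZ[t]$ of the minimal polynomial. Hence $\rho_\infty=f\circ\Gamma$, where $\Gamma:\TT^n\to\TT^{n-d}$ maps $(y_k)$ to $(\sum_i\nu_iy_{k+i})$ and $f$ is the density of $\Gamma(\eta)$. As $\Gamma$ sends the uniform distribution to the uniform distribution, $H_n(\infty)=nA+o(n)$ in both cases. Integrating \eqref{e.bruijn} gives \eqref{e.two}.

Finally, $\mathcal I_S(0)\le Km^{2n}$, so $a_n(r)\le\min(1,Kr^2m^{2n})$. The first integral in \eqref{e.two} is therefore at most $n\log m+O(1)$. The second one is nonnegative. This gives the last assertion.
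\end{proof}

To prove theorem~\ref{td}, it remains to show that either the first integral in \eqref{e.two} is $n\log m-o(n)$, or the second one is $o(n)$.

\subsection{A zero-one law}

\begin{lemma}\label{l.01}
Either $a_\NN(r)=1$ for every $r$, or $a_\NN(r)\to0$ when $r\to\infty$.
\end{lemma}

\begin{proof}[Proof of lemma~\ref{l.01}]
Call tail function a bounded Borel function $\phi$ on $\TT^\NN$ which is unaffected by changes of finitely many coordinates. By Kolmogorov's zero-one law, for every real $z$, $\phi(\eta+zv)$ is almost surely equal to a constant $f_\phi(z)$. Let $\mathcal V$ be the set of bounded Borel functions on $\mathbb R$ which coincide almost everywhere with some $f_\phi$.

The set $\mathcal V$ is a vector space. It is closed under bounded almost everywhere limits, as one sees by taking an upper limit of truncated tail functions. It is invariant by translations, by considering $\phi(\cdot+tv)$. It is invariant by $f\mapsto f(\cdot/m)$, by considering $(y_0,y_1,\dots)\mapsto\phi(0,y_0,y_1,\dots)$.

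Assume first that every element of $\mathcal V$ is almost everywhere constant. Then the tail $\sigma$-field of $y_\NN$ is trivial. By \eqref{e.scale} and reverse martingale convergence, $a_\NN(m^i)=a_{\NN+i}(1)\to0$. As $a_\NN(r)/r^2$ is nonincreasing, $a_\NN(r)\to0$.

Assume now that some $f$ in $\mathcal V$ is not almost everywhere constant. For a suitable small $h$, the continuous function $g(z)=\int_0^hf(z+t)\,\dd t$ is not constant. Its Riemann sums are bounded and converge locally in $L^1$, so $g$ belongs to $\mathcal V$. So do the functions $z\mapsto g(m^{-i}z+t)$, for $i$ in $\NN$ and $t$ rational. These functions separate points: if they all agreed at $z\ne z'$, then $g$ would have the periods $m^{-i}(z-z')$ and would be constant. A countable separating family of Borel functions generates the Borel $\sigma$-field. Hence $x$ is almost surely a function of $y_\NN$, for every $r$, and $a_\NN(r)=1$.
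\end{proof}

\subsection{Adding blocks}

In the second case of lemma~\ref{l.01}, $a_n(r)$ is small at every large scale $r$. This alone does not bound its integral, because we have no control on the number of scales which contribute. The following inequality makes such a control unnecessary.

\begin{lemma}\label{l.block}
If $S_1,\dots,S_N$ are disjoint finite subsets of $S$, then for every $r>0$,
$$
\sum_ja_{S_j}(\sqrt2\,r)\le2a_S(r)\Big(1+\sum_ja_{S_j}(r)\Big).
$$
\end{lemma}

\begin{proof}[Proof of lemma~\ref{l.block}]
Let $x_1,\dots,x_N$ be independent copies of $x$, independent of $(x,\eta)$. We blur each block with its own copy, and set
$$
y^j=(y_k+m^kx_j)_{k\in S_j},\qquad T_j=\EE(x\mid y^j),\qquad t_j=\EE(T_j^2)=\EE(xT_j).
$$
By symmetry, $T_j=\frac12\EE(x+x_j\mid y^j)$, so $t_j=\frac12r^2a_{S_j}(\sqrt2\,r)$.

Given $x$, the blocks $y^j$ are independent, and $y^j$ has density $\rho_r(\cdot-xv)$, where $\rho_r$ and $v$ are those of $S_j$. The function
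$$
g_j(x)=\EE(T_j\mid x)=\int T_j(y)\,\rho_r(y-xv)\,\dd y
$$
is centered. By the Cauchy--Schwarz inequality, $g_j'(x)^2\le\mathcal I_{S_j}(r)\,\EE(T_j^2\mid x)$. The Gaussian Poincar\'e inequality and \eqref{e.bruijn} then give
$$
\EE\big(g_j(x)^2\big)\le r^2\,\EE\big(g_j'(x)^2\big)\le a_{S_j}(r)\,t_j.
$$
Let $T=\sum_jT_j$ and $t=\sum_jt_j$. By conditional independence, the triangle inequality in $L^2$ and the Cauchy--Schwarz inequality,
$$
\EE(T^2)\le t+\Big(\sum_j\sqrt{a_{S_j}(r)\,t_j}\Big)^2\le t\Big(1+\sum_ja_{S_j}(r)\Big).
$$
Now $T$ is a function of $y_S$ and of the $x_j$, which are independent of $(x,y_S)$. Therefore
$$
t^2=\big(\EE(xT)\big)^2=\big(\EE(\EE(x\mid y_S)\,T)\big)^2\le r^2a_S(r)\,\EE(T^2).
$$
Combining the last two displays proves the lemma.
\end{proof}

\subsection{Proof of theorem~\ref{td}}

Assume first that $a_\NN=1$. Then $a_n(r)$ increases to $1$ for every $r$. By \eqref{e.scale}, $a_n(m^{-i}r)=a_{\{-i,\dots,n-i-1\}}(r)\ge a_{n-i}(r)$ for $0\le i\le n$. Hence
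$$
\int_0^1a_n(r)\,\frac{\dd r}r\ge\sum_{i=1}^n\int_1^ma_{n-i}(r)\,\frac{\dd r}r=n\log m-o(n).
$$
By \eqref{e.two}, $H_n(1)\le n(D-\log m)+o(n)$.

Assume now that $a_\NN(r)\to0$. Fix $0<\alpha<1/4$, and choose $R\ge1$ such that $a_\NN\le\alpha$ on $[R,\infty[$. Set
$$
\Sigma_n(r)=\sum_{j\ge0}a_n(m^{jn}r),\qquad u_n=\int_R^\infty a_n(r)\,\frac{\dd r}r.
$$
The number $u_n$ is finite by \eqref{e.two}. Apply lemma~\ref{l.block} to the blocks $\{jn,\dots,jn+n-1\}$ of $\NN$, let their number go to infinity, and use \eqref{e.scale}. This gives
$$
\Sigma_n(\sqrt2\,r)\le2\alpha\,(1+\Sigma_n(r)),\qquad r\ge R.
$$
Integrate over $[R,Rm^n]$ with respect to $\dd r/r$. The integral of $\Sigma_n(r)$ is $u_n$. The integral of $\Sigma_n(\sqrt2\,r)$ is $\int_{\sqrt2R}^\infty a_n(r)\,\dd r/r$, which is at least $u_n-1$. Hence
$$
u_n-1\le2\alpha\,(n\log m+u_n),\qquad\text{so}\qquad u_n\le2+4\alpha n\log m.
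$$
The second integral in \eqref{e.two} is at most $\log R+u_n$. As $R$ does not depend on $n$ and $\alpha$ is arbitrary, this integral is $o(n)$, and $H_n(1)\le nA+o(n)$.

In both cases, $H_n(1)\le n\max\{A,D-\log m\}+o(n)$. Lemma~\ref{l.ent} gives the reverse inequality and the passage to $\EE(\log Z_n)$. \qed

\end{document}
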